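# On the Stability of the Number of Mixture Components under General Bayesian Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** General Bayesian updating with the β-divergence has been observed to make a fitted Gaussian mixture less sensitive to the addition of a component. We ask whether additional components ever stop mattering altogether. For mixtures with a lower bound on the component scale, and for $1\le\beta\le2$, the answer changes at $\beta=2$. When $\beta<2$, arbitrarily small contamination makes the posterior number of components diverge. When $\beta=2$, every distribution on the real line that the model cannot approximate arbitrarily well has a best approximation with finitely many components, and the posterior concentrates on that number. No tail, smoothness or separation assumption is needed, and the learning rate is arbitrary. The posterior predictive converges at the parametric rate, and a total variation perturbation of size $\epsilon$ to the data generating process moves it by $O(\epsilon)$. In every dimension, these conclusions hold on an open dense set of processes, on which the learned number is locally constant. For narrow, well separated clusters we compute this number exactly.

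## 1 Introduction

A decision maker (DM) with model $f(\cdot;\theta)$, prior $\Pi$, loss $\ell$ and learning rate $w>0$ obtains from data $y=(y_1,\dots,y_n)$ the general posterior

$$
\Pi(d\theta\mid y)\propto\exp\Big\{-w\sum_{i=1}^n\ell\big(y_i,f(\cdot;\theta)\big)\Big\}\,\Pi(d\theta) \tag{1}
$$

of Bissiri et al. (2016). Jewson, Smith and Holmes (2023), henceforth JSH, studied how (1) responds when the model or the data generating process (DGP) is perturbed in total variation distance (TVD), and recommended the β-divergence (βD) loss. In one experiment they treat Gaussian mixtures with $K$ and $K+1$ components as neighbouring models. For their galaxy data and $\beta=1.5$, the distances between successive predictives from $K=2$ to $K=6$ are 0.22, 0.04, 0.07 and 0.02. Each is smaller than under Bayes' rule.

We ask whether, given enough data, such a sequence eventually reaches zero and stays there. If so, the loss selects a finite number of components even though no finite mixture is correct. One can then ask whether a prior on $K$ learns this number, and whether the number is itself stable.

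Suppose, for example, that the data follow a Student's $t_5$ distribution scaled to have variance one, and that the DM fits Gaussian components of variance at least one. We show that the posterior for $K$ escapes to infinity under Bayes' rule, and also for $\beta=1.5$ or $\beta=1.99$. For $\beta=2$ it concentrates on $K=1$. It still does so after any sufficiently small contamination, wherever the outliers are placed.

Our main result is that, in one dimension and with $\beta=2$, the posterior concentrates on a finite $K$ under *every* misspecified DGP, in the sense of Section 2.2. The reason is that misspecification always makes the constraint that the weights sum to one strictly binding. Its Lagrange multiplier then acts as a lasso penalty, which no remote component can pay.

Posterior consistency for $K$ is known for correctly specified mixtures (Nobile, 1994; Miller and Harrison, 2018; Guha et al., 2021). Cai et al. (2021) proved that $K$ diverges under Bayes' rule when the DGP is in the Kullback–Leibler support of the prior but is not a finite mixture. Our divergence result needs no support assumption and covers all $1\le\beta<2$. Under misspecification, Guha et al. (2021) obtain contraction of the mixing measure on compact parameter spaces. Robust choices of $K$ have been based on a learning rate that vanishes with $n$ (Miller and Dunson, 2019) or on a separate selection criterion (Li and Huggins, 2024). We use (1) with a fixed prior and learning rate.

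Several of our tools come from nonparametric mixture estimation. The gradient characterisation of an optimal mixture is due to Lindsay (1983). Deducing finite support from analyticity on a bounded interval goes back at least to Smith (1971), and we count zeros in the manner of Polyanskiy and Wu (2020). There, the bounded interval comes from a constraint or from the range of the sample. Here it comes from the loss. Zhang and Volgushev (2026) and Han et al. (2026) obtain parametric rates and bounded support size for the nonparametric maximum likelihood estimator when the truth is a finite mixture. Quadratic fitting is known to be robust (Scott, 2001) and to give sparse weights in practice (Girolami and He, 2003). Our notion of regularity adapts the non-degenerate certificates of Duval and Peyré (2015), and comparing prior masses across values of $K$ follows Chambaz and Rousseau (2008) and Rousseau and Mengersen (2011). To our knowledge, finiteness under arbitrary misspecification, the resulting posterior consistency and the threshold at $\beta=2$ are new.

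Section 2 sets out the model. Sections 3 and 4 treat stability to additional components and to the DGP. Section 5 explains the role of the scale bound, and Section 6 gives examples. All proofs are in Appendix A.

## 2 A paradigm for inference with mixtures

### 2.1 βD-Bayes

For $1<\beta\le2$, the range studied by JSH, βD-Bayes (Basu et al., 1998; Ghosh and Basu, 2016) is (1) with

$$
\ell^{(\beta)}(y,f)=-\frac{f(y)^{\beta-1}}{\beta-1}+\frac1\beta\int f^\beta .
$$

We put $\ell^{(1)}(y,f)=-\log f(y)$, which gives Bayes' rule when $w=1$. Observations are independent draws from a probability measure $G$ on $\mathbb R^d$, which need not have a density.

### 2.2 Gaussian mixtures with bounded densities

The theory of JSH assumes uniformly bounded model densities, which for Gaussians is arranged by bounding the scale from below. We therefore require each component covariance to be at least $\sigma_0^2I$. A change of units only rescales $w$, so we take $\sigma_0=1$. The model is

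$$
f(y;\theta)=\sum_{i=1}^K\omega_i\,\mathcal N(y;\mu_i,I+W_i),\qquad \mu_i\in\mathbb R^d,\quad W_i\succeq0. \tag{2}
$$

Locations are unrestricted, and there is no upper bound on the covariances or on $K$.

The prior satisfies Condition A.1 throughout. This allows a geometric prior on $K$, Dirichlet weights, and normal-inverse-Wishart components truncated at the scale bound. We write $m(\cdot\mid y)$ for the posterior predictive, and $m_k(\cdot\mid y)$ for the predictive when $K$ is fixed at $k$.

Let $\phi_v$ be the $\mathcal N(0,vI)$ density and $\phi=\phi_1$. Every density (2) can be written $f_P:=\phi*P$, with $P=\sum_i\omega_i\mathcal N(\mu_i,W_i)$. The TVD closure of the model is

$$
\mathcal M=\{f_P: P\text{ a probability measure on }\mathbb R^d\}.
$$

We call $G$ *misspecified* if $G\notin\mathcal M$. Members of $\mathcal M$ have characteristic functions bounded by $e^{-|t|^2/2}$. Thus Student's $t$ and Laplace distributions are misspecified, as is any Gaussian narrower than the scale bound.

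## 3 Stability to the addition of components

### 3.1 Divergence when β < 2

Call $G$ sub-Gaussian if $\int e^{c|y|^2}dG<\infty$ for some $c>0$.

**Theorem 1 (Divergence of the number of components).** Let $1\le\beta<2$ and suppose that $G$ is not sub-Gaussian. If $\beta=1$, suppose also that $G$ has a finite second moment. Then, for every $k$, almost surely $\Pi(K\le k\mid y)\to0$ exponentially fast.

Any positive amount of Laplace contamination prevents a DGP from being sub-Gaussian. For $1<\beta<2$ the proof also shows that, given $G$, $k$ and $\epsilon>0$, some compactly supported contamination of mass $\epsilon$ already forces $K>k$.

The cause is that the derivative of the loss in $f(y)$ contains the factor $f(y)^{\beta-2}$. When $\beta<2$, the reward per unit weight for a new component becomes unbounded in regions where the current fit is small.

This appears to conflict with Lemma A.2 of JSH (April 2024 version), which states that the βD is Lipschitz in TVD in its second argument. That proof bounds $gf^{\beta-2}$ using only upper bounds on the densities, a step which requires $\beta=2$. On two points, with $g=(0,1)$, replacing $(1,0)$ by $(1-\epsilon,\epsilon)$ lowers the divergence from $g$ by at least $\epsilon^{\beta-1}/(\beta-1)$. We do not use that lemma.

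### 3.2 The order of a data generating process

From now on $\beta=2$ unless stated otherwise. With $\|\cdot\|$ the $L^2$ norm, the expected loss is

$$
L_G(P)=\tfrac12\|f_P\|^2-\int f_P\,dG .
$$

**Definition 1 (Projection and order).** Let $P_G$ minimise $L_G$ over probability measures, and put

$$
f_G=\phi*P_G,\qquad u_G=\phi*G-\phi*f_G,\qquad \lambda_G=\sup_x u_G(x).
$$

The *order* $K_G$ of $G$ is the number of points in the support of $P_G$.

The smoothed residual $u_G(x)$ is the rate at which the loss falls when weight is added at $x$.

**Theorem 2 (Misspecification gives a finite order).** For every $G$, the minimiser $P_G$ exists and is unique. If $G$ is misspecified, then $\lambda_G>0$ and $P_G$ is supported on the compact set $S_G=\{x:u_G(x)=\lambda_G\}$. If in addition $d=1$, then

$$
K_G\le|S_G|\le 8/\lambda_G^2 .
$$

In one dimension, therefore, the best $k$-component fit is the same density for all $k\ge K_G$. The proof that $\lambda_G>0$ is short. A residual between two probability measures integrates to zero, so it is positive somewhere unless it vanishes. It also tends to zero at infinity, however heavy the tails of $G$. Weight is thus always better spent in a bounded region.

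For $d\ge2$ there are exceptions to finiteness. If $G$ is uniform on a large sphere, then $P_G$ is rotation invariant and is not $\delta_0$. The next definition excludes such cases, and Theorem 4 shows that they are nowhere dense.

**Definition 2 (Regular DGPs).** A misspecified $G$ is *regular* if $S_G$ is finite, every point of $S_G$ is an atom of $P_G$, and the Hessian of $u_G$ is negative definite at each of these points.

### 3.3 Stability when β = 2

Every model with $K>K_G$ also contains $f_G$, so Theorem 2 does not by itself determine the posterior for $K$. Our main theorem shows that the posterior rejects all of these larger models.

**Theorem 3 (Posterior consistency for the order).** Suppose either that $d=1$ and $G$ is misspecified, or that $d$ is arbitrary and $G$ is regular. Then, for every $w>0$:

(a) $\Pi(K=K_G\mid y)\to1$ in probability.

(b) $\mathbb E\,\mathrm{TVD}\big(m(\cdot\mid y),f_G\big)=O(n^{-1/2})$.

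(c) For each fixed $k\ge K_G$, $\mathbb E\,\mathrm{TVD}\big(m_k(\cdot\mid y),f_G\big)=O\big(\sqrt{\log n/n}\big)$.

Part (c) answers our opening question: the distance between $m_k$ and $m_{k+1}$ tends to zero for all $k\ge K_G$. In one dimension no regularity is assumed. The residual may have flat maxima, or maxima that carry no weight.

## 4 Stability to the data generating process

We next compare inference under $G$ with inference under a perturbation $G'$.

**Theorem 4 (Stability of the predictive and of the order).**

(a) Let $G$ be as in Theorem 3. There is a constant $C$, depending only on $G$, $w$ and the prior, such that for every $G'$ and every $n$, a sample $y'$ of size $n$ from $G'$ satisfies

$$
\mathbb E\,\mathrm{TVD}\big(m(\cdot\mid y'),f_G\big)\le C\big\{\mathrm{TVD}(G,G')+n^{-1/2}\big\}.
$$

(b) In every dimension, the regular DGPs form an open dense set in TVD, and $K_G$ is locally constant on this set.

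(c) If $d=1$, $G$ is misspecified and $\mathrm{TVD}(G,G')\le\epsilon<\lambda_G^2$, then $G'$ is misspecified and $K_{G'}\le8/(\lambda_G-\sqrt\epsilon)^2$.

By (a), the predictives under $G$ and an $\epsilon$-perturbation differ by $O(\epsilon+n^{-1/2})$ in TVD. Theorem 4 of JSH applies to general models, but measures this difference in βD and includes a non-vanishing term for the distance from the DGP to the model. No such term appears here.

Misspecification is necessary in (b) and (c). If $G=f_P$, then $(1-\epsilon)G+\epsilon f_{P'}$ has projection $(1-\epsilon)P+\epsilon P'$. The order is therefore unbounded in every neighbourhood of a member of $\mathcal M$.

**Corollary 1 (The threshold at β = 2).** In every dimension there is a dense $G_\delta$ set of DGPs, in the TVD topology, on which both of the following hold. For every $1<\beta<2$ the posterior for $K$ diverges. For $\beta=2$ it concentrates on a finite value that is unchanged by all sufficiently small perturbations of the DGP.

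## 5 Setting σ₀

The order describes $G$ at resolution $\sigma_0$, and need not count subpopulations. We now give conditions under which it does.

**Definition 3 (Narrow clusters).** A distribution $H$ is *narrow*, with constant $b>1$, if $\phi*H\le b\,\phi_2$ everywhere, with equality at the origin.

Necessarily $b\le2^{d/2}$. The Gaussian $\mathcal N(0,vI)$ with $v<1$ is narrow, with $b=\{2/(1+v)\}^{d/2}$. After centring, so is *any* distribution on a set of diameter at most $\sqrt2$. Indeed, $\nabla^2\log(\phi*H)$ equals $-I$ plus the covariance of a distribution on that set, so it is at most $-I/2$. It then suffices to place the mode of $\phi*H$ at the origin.

**Theorem 5 (The order of a clustered DGP).** Let $H_1,\dots,H_J$ be narrow with constants $b_j$, and let $p_j>0$ sum to one. Define $\tau>0$ by

$$
\sum_{j=1}^J(b_jp_j-\tau)_+=1,
$$

and suppose that no $b_jp_j$ equals $\tau$. There exist $\Delta,\epsilon>0$ with the following property. If the centres $x_1,\dots,x_J$ are at least $\Delta$ apart, then every $G$ within TVD $\epsilon$ of $\sum_jp_jH_j(\cdot-x_j)$ is regular, and

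$$
K_G=\#\{j:b_jp_j>\tau\}.
$$

With a common constant $b$, all $J$ clusters are counted when $\min_jp_j>(1-1/b)/J$. In one dimension, it suffices that each has 30% of the average weight.

A DM who wishes to count clusters should therefore choose $\sigma_0$ somewhat larger than their width. This makes the model deliberately misspecified. The size of the excess determines how small a group is treated as contamination.

## 6 Examples

### 6.1 Gaussian components and Student's t data

Let $G$ be the law of $\sqrt U Z$, where $Z\sim\mathcal N(0,I)$ and $U>0$ is independent of $Z$, non-constant, and has mean at most one. The scaled $t_5$ distribution of Section 1 is an example. Jensen's inequality gives $\hat G(t)>e^{-|t|^2/2}$ for $t\ne0$. Hence $u=\phi*G-\phi_2$ has a positive Fourier transform away from the origin. It therefore has a unique global maximum at zero, with $u(0)>0$ and negative definite Hessian.

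By Lemma A.3, $P_G=\delta_0$, and so $G$ is regular of order one. With $\beta=2$, the posterior selects one component throughout a TVD neighbourhood of $G$. With any $1\le\beta<2$, Theorem 1 gives divergence for the $t_5$ distribution.

### 6.2 A distant group of outliers

Take $G=(1-p)\mathcal N(0,v)+p\,\mathcal N(x,v)$ on $\mathbb R$, with $v<1$ and $p\le1/2$. For $x$ sufficiently large, Theorem 5 gives $K_G=1$ if $p<p_*$ and $K_G=2$ if $p>p_*$, where

$$
p_*=\tfrac12\Big(1-\sqrt{(1+v)/2}\Big).
$$

This threshold is about 2.6% at $v=0.8$, and tends to 14.6% as $v\to0$.

## 7 Discussion

For mixtures, the reduced sensitivity to $K$ observed by JSH becomes exact at $\beta=2$. A finite number of components is then learned and, for regular DGPs, survives all small perturbations. At every smaller $\beta$, an arbitrarily small contamination destroys this property.

The stability has a cost. The limiting covariances sit at the scale bound, and the limiting weights generally differ from the cluster proportions. The constants in Theorems 3 and 4(a) depend on $G$, and the neighbourhoods in Theorems 4(b) and 5 are not explicit. We have not studied how large $n$ must be before $\beta=2$ and a nearby smaller value behave differently. Other component families and $\beta>2$ also remain open.

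## A Notation, Conditions and Proofs

### A.1 Notation

Let $\mathcal Z$ be the set of pairs $z=(\mu,W)$ with $W\succeq0$. It is a closed convex subset of $\mathbb R^{d+d'}$, where $d'=d(d+1)/2$. Write $\kappa_z=\mathcal N(\cdot;\mu,I+W)$. For each $y$, the function $z\mapsto\kappa_z(y)$ is continuous, is less than one and vanishes at infinity. The map $z\mapsto\kappa_z$ is continuously differentiable into $L^2$.

We put $\|\xi\|_{C^\nu}=\max_{|\alpha|\le\nu}\sup|\partial^\alpha\xi|$. Positive constants $c,C$ may change from line to line. We use three standard facts:

- Convolution with $\phi$ is injective on finite signed measures.
- The functions $\partial^\alpha\phi(\cdot-x)$, for distinct pairs $(\alpha,x)$, are linearly independent.
- $\|\phi*\psi\|_{C^\nu}\le C_\nu\|\psi\|$ for $\psi\in L^2$.

The first two follow by Fourier transformation, and the third by the Cauchy–Schwarz inequality.

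### A.2 Technical conditions

**Condition A.1 (The prior).** The prior on $K$ charges every positive integer and has finite moments of all orders. Given $K=k$, the weights are Dirichlet$(a,\dots,a)$ for a fixed $a>0$. Independently, $z_1,\dots,z_k$ are i.i.d. from a fixed density on $\mathcal Z$ that is bounded, continuous and strictly positive.

### A.3 Proofs: stability to the addition of components

#### A.3.1 Proof of Theorem 1

Add a point at infinity to $\mathcal Z$, with $\kappa_\infty=0$. Let $\Theta_k$ be the resulting compact space of $k$ weights and $k$ components, and write $f_\theta$ for the corresponding mixture. This covers all mixtures with at most $k$ components, and some of total mass below one.

By Fatou's lemma, $\ell^{(\beta)}(y,f_\theta)$ is lower semicontinuous in $\theta$. It is also uniformly bounded below. Hence $L(f_\theta)=\int\ell^{(\beta)}(y,f_\theta)\,dG$ attains a finite minimum $L^\circ$ on $\Theta_k$, at a mixture $f$ say.

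*Step 1: one more component lowers the loss.* Suppose that $f_t=(1-t)f+t\phi(\cdot-x)$ satisfies $L(f_t)\ge L^\circ$ for all $x$ and $t\in(0,1)$. Let $h(s)=s^{\beta-1}/(\beta-1)$, or $h=\log$ when $\beta=1$. Convexity gives $\int(f_t^\beta-f^\beta)\le t$, and so

$$
\int\frac{h(f_t)-h(f)}t\,dG\le1 .
$$

The integrand is bounded below at $t=1/2$. By concavity it increases, as $t\downarrow0$, to $f^{\beta-2}\phi(\cdot-x)-f^{\beta-1}$. The case $f\equiv0$ can arise only for $\beta>1$, and then the limit is $+\infty$. Monotone convergence excludes that case and gives

$$
\int f(y)^{\beta-2}\phi(y-x)\,dG(y)\le2\qquad\text{for all }x.
$$

Since $f$ is a finite Gaussian mixture, $f(y)\le Ce^{-c|y|^2}$. As $\beta<2$, it follows that $G\{|y-x|\le1\}\le Ce^{-c|x|^2}$ for all $x$. Thus $G$ is sub-Gaussian, a contradiction. Hence $L(f_t)<L^\circ$ for some $x$ and $t$.

*Step 2: the improvement has positive prior probability.* If $f_t$ has mass below one, assign the missing mass to $\phi_v$. This does not increase the data term of the loss. For $\beta>1$, its effect on $\int f_t^\beta$ vanishes as $v\to\infty$. Some mixture of the form (2) therefore has loss below $L^\circ$.

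The loss $L$ is continuous in the parameters of (2) by dominated convergence. For $\beta=1$ this uses the locally uniform bound $|\log f_\theta(y)|\le C(1+|y|^2)$. So there are $\eta>0$ and a bounded parameter set $B$, with $\Pi(B)>0$, on which $L\le L^\circ-3\eta$.

*Step 3: the posterior.* Jensen's inequality on $B$ and the strong law show that the normalising constant in (1) is eventually at least $\Pi(B)e^{-wn(L^\circ-2\eta)}$, almost surely.

For the numerator we use the argument of Wald (1949). By monotone convergence, each point of $\Theta_k$ has a neighbourhood $N$ with $\int\inf_{\theta\in N}\ell^{(\beta)}(y,f_\theta)\,dG>L^\circ-\eta$. A finite subcover and the strong law show that the average loss eventually exceeds $L^\circ-\eta$ on all of $\Theta_k$. Hence eventually $\Pi(K\le k\mid y)\le e^{-wn\eta}/\Pi(B)$. ∎

For $\beta>1$ the loss is uniformly bounded, so the strict improvement in Step 2 survives small TVD changes to $G$. Truncating a contamination with exponential tails proves the remark after Theorem 1.

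#### A.3.2 Proof of Theorem 2

For measures $P,P'$ of mass at most one, put $v_{P'}=\phi*G-\phi_2*P'$. Expanding the square gives

$$
L_G(P)-L_G(P')=\tfrac12\|f_P-f_{P'}\|^2-\int v_{P'}\,d(P-P'). \tag{A.1}
$$

These measures form a vaguely compact convex set. On it, $\int f_P\,dG=\int(\phi*G)\,dP$ is continuous, and $\|f_P\|^2$ is lower semicontinuous by Fatou's lemma and strictly convex. So $L_G$ has a unique minimiser $P^*$. Write $u=v_{P^*}$. Applying (A.1) along line segments from $P^*$ gives

$$
\int u\,dP\le\int u\,dP^*\qquad\text{for all such }P. \tag{A.2}
$$

If $G=f_{P_0}\in\mathcal M$, then (A.1) shows that $P^*=P_0$ and $u=0$.

Now let $G$ be misspecified. We have $\int u(x)\,dx=1-P^*(\mathbb R^d)\ge0$. If $u\le0$ everywhere, then $u=0$, so $G=f_{P^*}\in\mathcal M$, a contradiction. Hence $\lambda=\sup u>0$. Since $u$ is continuous and vanishes at infinity, $S=\{u=\lambda\}$ is non-empty and compact. Taking $P=\delta_x$ with $x\in S$ in (A.2) shows that $P^*$ has mass one and is carried by $S$. Thus $P^*=P_G$.

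Finally let $d=1$. The function $u$ extends to an entire function. Since $\lambda\le\phi(0)<0.4$,

$$
|\lambda-u(\zeta)|\le1.2\,e^{(\operatorname{Im}\zeta)^2/2}\quad(\zeta\in\mathbb C),\qquad |u''|\le1\text{ on }\mathbb R .
$$

Consider the component intervals $A$ of $\{u>\lambda/2\}$ that meet $S$. Their total length is at most $2/\lambda$, because $u\le\phi*G$. Each has length $|A|\ge2\sqrt\lambda$, by the bound on $u''$. There are therefore at most $\lambda^{-3/2}$ of them.

At an endpoint of $A$ we have $\lambda-u=\lambda/2$. Jensen's formula on the disc of radius $e|A|$ about that endpoint bounds the number of zeros of $\lambda-u$ in $A$, with multiplicity, by $\log(2.4/\lambda)+e^2|A|^2/2$. Every point of $S$ is at least a double zero, so

$$
2|S|\le\lambda^{-3/2}\log(2.4/\lambda)+2e^2\lambda^{-2}\le16\lambda^{-2}.
$$

The last step uses $\sqrt\lambda\log(2.4/\lambda)\le2\sqrt{2.4}/e<1.2$. ∎

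#### A.3.3 Useful lemmas for proving Theorem 3

Fix $G$ as in Theorem 3. Write $r=K_G$, $P_G=\sum_{j=1}^r\omega_j^*\delta_{x_j}$ and $V=\lambda_G-u_G\ge0$. By (A.1), the excess loss of a probability measure $P$ is

$$
\mathcal E(P):=L_G(P)-L_G(P_G)=\tfrac12\|f_P-f_G\|^2+\int V\,dP. \tag{A.3}
$$

The zero set $S_G$ of $V$ is finite, and $V\to\lambda_G>0$ at infinity. Hence, for some integer $\nu\ge2$,

$$
V(x)\ge c\min\{1,\operatorname{dist}(x,S_G)\}^\nu . \tag{A.4}
$$

For regular $G$ we may take $\nu=2$. For $d=1$, the zeros of $V$ have finite order by analyticity.

The first lemma shows that the two terms of (A.3) control every smooth linear functional, whatever the number of components.

**Lemma A.1 (Control of smooth functionals).** There is a constant $C_1$ such that, for all probability measures $P$ and all $\xi$ with $\|\xi\|_{C^\nu}<\infty$,

$$
\Big|\int\xi\,d(P-P_G)\Big|\le C_1\|\xi\|_{C^\nu}\Big(\|f_P-f_G\|+\int V\,dP\Big).
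$$

Moreover, $\mathrm{TVD}(f_P,f_G)\le C\sqrt{\mathcal E(P)}$.

*Proof.* Map $\psi\in L^2$ to the finite vector of derivatives $\partial^\alpha(\phi*\psi)(x)$, for $x\in S_G$ and $|\alpha|<\nu$. By linear independence this map is onto, so it has a bounded right inverse. We can thus choose $\psi$, with $\|\psi\|\le C\|\xi\|_{C^\nu}$, such that $R=\xi-\phi*\psi$ and all its derivatives of order below $\nu$ vanish on $S_G$.

Since $\|R\|_{C^\nu}\le C\|\xi\|_{C^\nu}$, Taylor's theorem and (A.4) give $|R|\le C\|\xi\|_{C^\nu}V$. The first claim now follows from

$$
\int\xi\,d(P-P_G)=\langle\psi,f_P-f_G\rangle+\int R\,dP .
$$

For the second, take $\xi=\phi*\mathbf 1_A$, whose $C^\nu$ norm is bounded uniformly over Borel sets $A$. This gives $\mathrm{TVD}(f_P,f_G)\le C(\sqrt{\mathcal E}+\mathcal E)$, which suffices because the TVD is at most one. ∎

The second lemma shows that the prior mass near the optimum comes almost entirely from $K=r$. Call an atom $x_j$ *flat* if $\nabla^2V(x_j)$ is singular, and let $r_0$ be the number of flat atoms. Under our hypotheses these occur only when $d=1$. Put

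$$
\gamma=\frac{r-1+rd}2+rd'-\frac{r_0}2 .
$$

**Lemma A.2 (Prior mass near the optimum).** The following hold.

(i) $\Pi(\mathcal E\le t)\ge ct^\gamma$ for all sufficiently small $t>0$.

(ii) $\Pi(\mathcal E\le t)\le Ct^\gamma$ for all $t>0$.

(iii) $\Pi(\mathcal E\le t,\ K\ne r)=o(t^\gamma)$ as $t\downarrow0$.

*Proof.* For (i), take $K=r$, $|\omega_j-\omega_j^*|\le\sqrt t$ and $|\mu_j-x_j|\le\sqrt t$. Require $|W_j|\le\sqrt t$ at flat atoms and $|W_j|\le t$ at the others. This set has prior probability at least $ct^\gamma$, and on it $\|f_P-f_G\|^2\le Ct$.

We have $V(x)\le C|x-x_j|^2$ for every $j$. At a flat atom, $V\ge0$ forces the third derivative to vanish too, so $V(x)\le C|x-x_j|^4$. Hence $\int V\,dP\le Ct$ on this set, and (i) follows on rescaling $t$.

We prove (ii) and (iii) in four steps. Write $Q=\sum_i\omega_i\delta_{z_i}$, $z_j^*=(x_j,0)$ and $Q^*=\sum_j\omega_j^*\delta_{z_j^*}$.

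*Step 1: if $\mathcal E\to0$ along a sequence of mixtures, of any sizes, then $Q\to Q^*$ weakly.* Let $Q_\infty$ be a vague subsequential limit. The densities converge pointwise to $\int\kappa_z\,dQ_\infty$ and in $L^2$ to $f_G$. Hence $\int\mathcal N(\mu,W)\,dQ_\infty=P_G$. A Gaussian with $W\ne0$ gives no mass to a finite set, so $Q_\infty$ is carried by $\{W=0\}$ and equals $Q^*$. The limit has mass one, so the convergence is weak.

*Step 2: two local inequalities.* Let $B_j$ be the intersection of $\mathcal Z$ with an open ball about $z_j^*$. If the radius is small enough, the $B_j$ are disjoint, and for all $z_j,z_j'\in B_j$ and $\omega_j,\omega_j'\ge0$,

$$
\Big\|\sum_{j\le r}\big(\omega_j\kappa_{z_j}-\omega_j'\kappa_{z_j'}\big)\Big\|\ge c\sum_{j\le r}\big(|\omega_j-\omega_j'|+\omega_j|z_j-z_j'|\big). \tag{A.5}
$$

To see this, write each summand as $(\omega_j-\omega_j')\kappa_{z_j'}+\omega_j(\kappa_{z_j}-\kappa_{z_j'})$. Replace it by

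$$
(\omega_j-\omega_j')\kappa_{z_j^*}+\omega_jD\kappa_{z_j^*}(z_j-z_j').
$$

As the radius shrinks, the error becomes an arbitrarily small multiple of the sum on the right of (A.5). The functions $\kappa_{z_j^*}$ and their parameter derivatives are non-zero multiples of $\partial^\alpha\phi(\cdot-x_j)$, $|\alpha|\le2$. Their linear independence gives (A.5).

Next suppose that $x_j$ is not flat. For a small enough radius, $(\mu,W)\in B_j$ and $0\le s\le1$,

$$
\frac d{ds}\int V\,d\mathcal N(\mu,sW)=\tfrac12\operatorname{tr}\Big(W\int\nabla^2V\,d\mathcal N(\mu,sW)\Big)\ge c|W| .
$$

Integrating in $s$ and using $V(\mu)\ge0$ gives

$$
\int V\,d\mathcal N(\mu,W)\ge c|W| . \tag{A.6}
$$

*Step 3: a bound for each $k$.* By Step 1, there is $t_0>0$ such that $\mathcal E\le t_0$ implies $Q(B_j)\ge\omega_j^*/2$ for all $j$. Let $t\le t_0$ and $K=k$. On $\{\mathcal E\le t\}$ we then have $k\ge r$, and each $B_j$ contains a component of weight at least $c/k$. By exchangeability, at the cost of a factor $k^r$, we may suppose that these are components $1,\dots,r$ in order.

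Condition on $(\omega_i,z_i)_{i>r}$. This fixes $T=\sum_{j\le r}\omega_j$. The vector $(\omega_j/T)_{j\le r}$ is Dirichlet$(a,\dots,a)$, and $z_1,\dots,z_r$ keep their independent prior laws. Let $A$ be the set of values of $(\omega_j/T,z_j)_{j\le r}$ for which $\mathcal E\le t$, $z_j\in B_j$ and $\omega_j\ge c/k$.

Any two points of $A$ give densities within $2\sqrt{2t}$ in $L^2$. By (A.5), $A$ has diameter at most $Ck\sqrt t$. By (A.3) and (A.6), $|W_j|\le Ckt$ on $A$ whenever $x_j$ is not flat. Thus $A$ has Lebesgue measure at most $Ck^Dt^\gamma$, where $D=r-1+r(d+d')$. The conditional prior density on $A$ is at most $Ck^r$, since $\omega_j/T\ge c/k$. Therefore

$$
\Pi(\mathcal E\le t\mid K=k)\le Ck^{D+2r}t^\gamma . \tag{A.7}
$$

Summing over the prior for $K$ proves (ii) for $t\le t_0$. Enlarging $C$ covers $t>t_0$.

*Step 4: the cost of a surplus component.* Let $\rho(z)=\min\{1,\min_j|z-z_j^*|\}$. By Step 1, $\eta(t)=\sup\{\int\rho\,dQ:\mathcal E\le t\}$ tends to zero with $t$.

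For fixed $k>r$, the set $A$ is empty unless $\omega_k\rho(z_k)\le\eta(t)$. This event depends only on the conditioning variables. Its probability tends to zero, because $\omega_k\rho(z_k)>0$ almost surely. The left side of (A.7) is therefore $o(t^\gamma)$ for each $k>r$, and it vanishes for $k<r$. Dominated convergence over $k$, justified by (A.7), proves (iii). ∎

#### A.3.4 Proof of Theorem 3

Let $G_n$ be the empirical measure of an arbitrary data set. Put $\xi=\phi*(G_n-G)$ and $\delta=\|\xi\|_{C^\nu}$. The average loss satisfies

$$
L_{G_n}(P)-L_{G_n}(P_G)=\mathcal E(P)-\int\xi\,d(P-P_G).
$$

Suppose that $C_1\delta\le1/2$. By Lemma A.1 and the inequality $ab\le a^2+b^2/4$, the last integral is at most $\mathcal E(P)/2+C_1^2\delta^2$ in absolute value. Hence, for every parameter set $B$,

$$
\Pi(B\mid y)\le e^{2wnC_1^2\delta^2}\,\frac{\int_Be^{-wn\mathcal E/2}\,d\Pi}{\int e^{-3wn\mathcal E/2}\,d\Pi}. \tag{A.8}
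$$

The denominator is at least $cn^{-\gamma}$ by Lemma A.2(i). For numerators we use

$$
\int_Be^{-s\mathcal E}d\Pi=\int_0^\infty e^{-x}\,\Pi(B\cap\{\mathcal E\le x/s\})\,dx . \tag{A.9}
$$

If the data are drawn from $G'$, then $\mathbb E|\hat G_n(t)-\hat G(t)|\le n^{-1/2}+2\,\mathrm{TVD}(G,G')$ for each $t$. Fourier inversion gives

$$
\mathbb E\,\delta\le C\int(1+|t|)^\nu e^{-|t|^2/2}\,\mathbb E|\hat G_n(t)-\hat G(t)|\,dt\le C\{n^{-1/2}+\mathrm{TVD}(G,G')\}. \tag{A.10}
$$

*Part (a).* Take $B=\{K\ne r\}$. By (A.9), Lemma A.2(ii) and (iii), and dominated convergence, the numerator in (A.8) is $o(n^{-\gamma})$. For data from $G$, (A.10) shows that $n\delta^2$ is bounded in probability. Thus $C_1\delta\le1/2$ with probability tending to one, and $\Pi(K\ne r\mid y)\to0$ in probability.

*Part (b).* Take $B=\{\mathcal E>t\}$. The numerator in (A.8) is at most

$$
e^{-wnt/4}\int e^{-wn\mathcal E/4}d\Pi\le Cn^{-\gamma}e^{-wnt/4}.
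$$

So $\Pi(\mathcal E>t\mid y)\le\min\{1,Ce^{2wnC_1^2\delta^2-wnt/4}\}$. Integrating in $t$ bounds the posterior mean of $\mathcal E$ by $C(\delta^2+1/n)$. Lemma A.1 and Jensen's inequality now give

$$
\mathrm{TVD}\big(m(\cdot\mid y),f_G\big)\le C(\delta+n^{-1/2}). \tag{A.11}
$$

After enlarging $C$, this also holds when $C_1\delta>1/2$, and hence for every data set. Taking expectations with (A.10) proves (b).

*Part (c).* Represent $f_G$ by $k$ components of positive weight, repeating one if necessary. Near this point $\mathcal E$ is Lipschitz in the parameters. Hence $\Pi(\mathcal E\le t\mid K=k)\ge ct^{D_k}$ for small $t$, where $D_k$ is the number of parameters.

When $C_1\delta\le1/2$, applying (A.8) to the conditional prior gives

$$
\Pi(\mathcal E>t\mid y,K=k)\le Cn^{D_k}e^{2wnC_1^2\delta^2-wnt/2}.
$$

The posterior mean of $\mathcal E$ is then at most $C(\delta^2+\log n/n)$ for $n\ge2$, and we conclude as in (b). ∎

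### A.4 Proofs: stability to the DGP

#### A.4.1 Useful lemmas for proving Theorems 4 and 5

**Lemma A.3 (Approximate optimality).** For any $G$ and any probability measure $P$, with $v_P=\phi*G-\phi_2*P$,

$$
\|f_P-f_G\|^2\le\sup v_P-\int v_P\,dP .
$$

In particular, if $P$ is carried by the global maximisers of $v_P$, then $P=P_G$.

*Proof.* Since $u_G-v_P=\phi*(f_P-f_G)$, the left side equals $\int(u_G-v_P)\,d(P-P_G)$. By (A.2), this is at most $\int v_P\,d(P_G-P)$. ∎

**Lemma A.4 (Persistence of the order).** Fix positive weights $\omega_1,\dots,\omega_r$ summing to one, and constants $\lambda,\eta,\rho>0$. For each $l$, let $G_l$ be a DGP and let $x_{1,l},\dots,x_{r,l}$ be the centres of disjoint closed balls of radius $\rho$. Put $P_l=\sum_j\omega_j\delta_{x_{j,l}}$ and $v_l=\phi*G_l-\phi_2*P_l$. Suppose that:

(i) $\sup v_l\to\lambda$, and $v_l(x_{j,l})\to\lambda$ for each $j$;

(ii) for large $l$, $\nabla^2v_l\preceq-\eta I$ on the balls and $v_l\le\lambda-\eta$ outside them.

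Then $G_l$ is regular of order $r$ for all large $l$.

*Proof.* By (i) and Lemma A.3, $\|f_{P_l}-f_{G_l}\|\to0$. Hence $\|u_{G_l}-v_l\|_{C^2}\to0$. For large $l$ we thus have $\lambda_{G_l}>0$, so $G_l$ is misspecified. By (ii), the global maximisers of $u_{G_l}$ lie in the balls, with at most one in each, and the Hessian there is negative definite.

It remains to show that each ball carries mass. Choose a continuous $\chi:\mathbb R^d\to[0,1]$, supported in $\{|x|\le\rho\}$, with $\chi(0)=1$. The functions $\phi*\psi$, for $\psi\in L^2$, are dense in $C_0(\mathbb R^d)$, since a finite signed measure annihilating them has zero convolution with $\phi$. Choose $\psi$ with $\sup|\chi-\phi*\psi|\le\min_j\omega_j/4$. Then

$$
\int\chi(\cdot-x_{j,l})\,dP_{G_l}\ge\omega_j-\omega_j/2-\|\psi\|\,\|f_{P_l}-f_{G_l}\|,
$$

which is positive for large $l$. ∎

#### A.4.2 Proof of Theorem 4

*Part (a).* Combine (A.11) with (A.10).

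*Part (b), openness.* Let $G$ be regular and let $G_l\to G$ in TVD. Take $P_l=P_G$. Then $v_l\to u_G$ in $C^2$, so Lemma A.4 applies with $\lambda=\lambda_G$ and sufficiently small $\rho$ and $\eta$. Hence $G_l$ is eventually regular, with the same order as $G$.

*Part (b), density.* Let $G$ be arbitrary, and let $H$ have density proportional to $e^{-|y|}$. At most one value of $\eta\in(0,1)$ places $G_1=(1-\eta)G+\eta H$ in $\mathcal M$. Otherwise the density of $H$ would be a linear combination of two smooth densities. Fix an arbitrarily small $\eta$ for which $G_1$ is misspecified. Write $P,u,\lambda,S$ for the objects given by Theorem 2 for $G_1$.

The functions $x\mapsto e^{|y|}\phi(y-x)$ are Lipschitz on the compact set $S$, uniformly in $y$. We can therefore choose a finitely supported probability measure $P'$, with atoms $x_1,\dots,x_r\in S$, such that $\sup_ye^{|y|}|f_{P'}(y)-f_P(y)|$ is as small as we wish.

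We now perturb the residual so that these atoms become its only maximisers. Put $q(x)=\prod_j|x-x_j|^2$ and

$$
h(x)=q(x)\{c_e\,\phi_2(x-e)-\phi_2(x)\},\qquad c_e=\frac{\int q\phi_2}{\int q\,\phi_2(\cdot-e)},
$$

where $e\in\mathbb R^d$. Then $\int h=0$. As $|e|\to\infty$ we have $c_e\to0$, so we may fix $e$ such that the expression in braces is negative on the unit neighbourhood of $S$.

A polynomial times a Gaussian density is a finite linear combination of derivatives of that density. Since $\phi_2=\phi*\phi$, we have $h=\phi*\psi$, where $\psi$ is a finite linear combination of derivatives of $\phi$ and $\phi(\cdot-e)$. In particular, $\int\psi=0$ and $|\psi(y)|\le Ce^{-|y|}$.

Choosing first $P'$ and then a small $s>0$, the measure

$$
G_2=G_1+(f_{P'}-f_P+s\psi)\,dy
$$

is a probability measure arbitrarily close to $G_1$. It is non-negative because $G_1\ge\eta H$. Its residual at $P'$ is

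$$
\phi*G_2-\phi_2*P'=u+sh .
$$

On the unit neighbourhood of $S$, this is at most $\lambda$, with equality exactly at the $x_j$. Outside that neighbourhood $u$ is bounded away from $\lambda$, so $u+sh<\lambda$ for small $s$. At each $x_j$ we have $\nabla^2u\preceq0$ and $\nabla^2h\prec0$. By Lemma A.3, $P_{G_2}=P'$ and $\lambda_{G_2}=\lambda>0$. Hence $G_2$ is regular.

*Part (c).* We have $|\phi*(G'-G)|\le0.4\epsilon$. Lemma A.3, applied to the DGP $G'$ and the measure $P_G$, gives $\|f_G-f_{G'}\|^2\le0.8\epsilon$. Since $\|\phi\|<0.54$,

$$
\sup|u_{G'}-u_G|\le0.4\epsilon+0.54\sqrt{0.8\epsilon}\le\sqrt\epsilon .
$$

Thus $\lambda_{G'}\ge\lambda_G-\sqrt\epsilon>0$, so $G'$ is misspecified and Theorem 2 applies. ∎

#### A.4.3 Proof of Corollary 1

The sub-Gaussian distributions are the union over integers $N\ge1$ of the sets $\{G:\int e^{|y|^2/N}dG\le N\}$. Each set is closed in TVD, and contamination with exponential tails shows that it has empty interior. Probability measures are complete in TVD. By Baire's theorem and Theorem 4(b), the regular distributions that are not sub-Gaussian form a dense $G_\delta$. Theorems 1, 3 and 4(b) apply to each of them. ∎

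#### A.4.4 Proof of Theorem 5

Put $\omega_j=(b_jp_j-\tau)_+$, $\lambda=\tau\phi_2(0)$ and $h_j=p_j\,\phi*H_j-\omega_j\phi_2$. Narrowness gives

$$
h_j\le\min\{\tau,b_jp_j\}\,\phi_2,\qquad\text{with equality at }0 .
$$

If $\omega_j>0$, then $h_j$ attains its global maximum $\lambda$ only at zero, and $\nabla^2h_j(0)\preceq\tau\nabla^2\phi_2(0)\prec0$. If $\omega_j=0$, then $\sup h_j<\lambda$.

Suppose the theorem fails. Then there are centres $x_{j,l}$ whose minimum separation tends to infinity, and DGPs $G_l$ whose TVD from $\sum_jp_jH_j(\cdot-x_{j,l})$ tends to zero, none of which is regular with the stated order. Take $P_l=\sum_j\omega_j\delta_{x_{j,l}}$. In $C^2$,

$$
v_l=\sum_jh_j(\cdot-x_{j,l})+o(1).
$$

Each $h_j$ and its derivatives vanish at infinity. At every point, all terms except that of the nearest centre are therefore uniformly negligible, together with their first two derivatives. The hypotheses of Lemma A.4 follow for the centres with $\omega_j>0$. So $G_l$ is eventually regular of order $\#\{j:b_jp_j>\tau\}$, a contradiction. ∎
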